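# Decision on Block Size under the Longest-Chain Rule: A Sharp Threshold for One Large Pool among Small Miners

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a PoW-based blockchain, a larger block collects more fees but propagates more slowly. Whether this trade-off alone keeps blocks bounded has mostly been studied through one-shot races, which ignore that a pool can extend its own block before anyone else has received it. In this paper, we analyze the block size game under the longest-chain rule itself, with first-seen tie-breaking and forks of any depth. Fees and delays are linear in the block size, the difficulty is fixed, and each pool maximizes its reward per main-chain block. We first derive an exact formula for the main-chain shares of any number of pools. For one pool facing sufficiently small miners, we then find a sharp threshold on its computing power, which falls from $1/2$ to $1/3$ as the subsidy vanishes. Below the threshold, an equilibrium with bounded blocks exists without any size limit. Above it, if the limit is large and the other miners are small enough for that limit, then in every Nash equilibrium the pool nearly fills its blocks and owns almost the whole main chain, although everyone obeys the protocol.

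## 1 Introduction

Bitcoin [13] pays its miners a fixed subsidy and the fees of the transactions they record. The subsidy is halved periodically, so mining must eventually be financed by selling block space. The protocol keeps this space scarce through an upper bound $\bar B$ on the block size. A basic question is whether that bound is needed.

Under proof-of-work (PoW), a large block is costly to its miner, because it travels slowly and may be orphaned. But the miner does not wait for its own block. It starts on the next one at once, while its rivals still work on the old chain. A long delay is therefore both a handicap and a head start, and head starts accumulate from block to block.

Several works treat the block size as a strategic decision. Rizun [14] argued that the orphaning cost sustains a fee market without a size limit. Hudson [8] objected that a pool does not orphan its own blocks, and the advantage that delays give to large miners was examined by Wuille [20] and Todd [18]. Houy [7] and Jiang and Wu [9] modeled the choice of size as a race for a single block. Our starting point is the work of Chen, Cheng, Xu and Cao [2], who repeated this race in an evolutionary game and determined when each of two pools follows the default size $\bar B$. In their model every race starts afresh.

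Other works keep the longest-chain rule but do not determine block sizes in equilibrium. Sompolinsky and Zohar [17] studied chain growth under a given delay, Lewenberg et al. [11] studied the resulting rewards, including for two miners, and Dembo et al. [3] found the security threshold for a given delay. Sakurai and Shudo [15,16] computed reward shares assuming at most two blocks per round. Building on this, Maeda et al. [12] showed that, to first order in the delays, every minority miner gains share by propagating faster under the first-seen rule. Such approximations cannot decide whether blocks stay bounded, since that depends on arbitrarily long delays.

In this work, we keep the fees, delays and fixed difficulty of [2] and replace the one-shot race by the longest-chain rule. Let $R$ be the subsidy, $\alpha$ the fee per byte, $\rho$ the delay per byte and $T$ the mean time between PoW solutions. Put

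$$r=\frac{\rho R}{\alpha T},\qquad h^*(r)=\min\left\{\frac12,\ \frac{2}{3-r+\sqrt{(r-1)^2+8}}\right\}. \tag{1}$$

Our main result (Theorem 4) is that $h^*(r)$ is the exact threshold for one pool among sufficiently small miners. Below it, a bounded equilibrium exists without a size limit. Above it, with a large limit and miners small enough for that limit, the pool takes almost the whole chain in every equilibrium. The value $h^*(0)=1/3$ has a different origin from the selfish mining threshold of Eyal and Sirer [5], since here no block is withheld.

Along the way we obtain an exact share formula for $n$ pools (Theorem 1), a dominant strategy for the larger of two pools (Theorem 2), and a sufficient condition for bounded blocks with several large pools (Theorem 3).

Section 2 presents the model and the share formula. Section 3 analyzes the game. Section 4 gives numerical illustrations and concludes. The longer proofs are in the Appendix.

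## 2 System Model and Mining Pool's Long-Run Reward

Let $N=\{1,\dots,n\}$ be the set of pools, where a solo miner counts as a pool. Pool $i$ has relative computing power $h_i>0$, with $\sum_i h_i=1$. We take $T$ as the unit of time, so pool $i$ finds blocks as a Poisson process of rate $h_i$.

Pool $i$ chooses a block size $B_i$ once. Each of its blocks is known to itself immediately and becomes public after the delay $q_i=\rho B_i/T$. Every pool mines on the longest chain it knows, and in a tie it keeps the chain it saw first.

The *share* $w_i(q)$ is the limit, as $m\to\infty$, of the expected fraction of pool $i$'s blocks in the first chain of height $m$ to become public. Each such block pays $R+\alpha B_i=(\alpha T/\rho)(r+q_i)$. Up to a constant factor, pool $i$'s reward per main-chain block is thus

$$U_i(q)=(r+q_i)\,w_i(q).$$

Let $A_i(k)$ be the time at which pool $i$ first knows a chain of height $k$, and $\tau_k$ the time at which such a chain first becomes public. Both are zero for $k=0$. By memorylessness, the process can be generated from independent clocks $X_{ik}\sim\mathrm{Exp}(h_i)$ through

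$$\tau_k=\min_i\{A_i(k-1)+X_{ik}+q_i\},\qquad A_i(k)=\min\{A_i(k-1)+X_{ik},\ \tau_k\}. \tag{2}$$

We call $s_i(k)=\tau_k-A_i(k)\in[0,q_i]$ the *lead* of pool $i$. The leads form a Markov chain:

$$s_i(k)=\Big(s_i(k-1)-X_{ik}+\min_j\{q_j-s_j(k-1)+X_{jk}\}\Big)^+. \tag{3}$$

**Theorem 1.** *For every $q\in[0,\infty)^n$, the chain (3) has a unique stationary law. Let the vectors $s,s'$ have this law and let $X_i\sim\mathrm{Exp}(h_i)$, all independent. Put $y_i=q_i-s_i-s_i'$ and $\Gamma=\min_i(y_i+X_i)$. Then the shares exist, are continuous in $q$, and satisfy*

$$w_i(q)=\Pr(y_i+X_i=\Gamma)=h_i\,\mathbb E(\Gamma-y_i)^+. \tag{4}$$

The proof is in Appendix A. Setting $s=s'=0$ gives the one-shot race of [2,9]. The true share corrects each delay by two leads, one inherited from earlier blocks and one contributed by later blocks.

We write $S(x)=\Pr(\Gamma>x)$ and $\Lambda(x)=\mathbb E(\Gamma-x)^+=\int_x^\infty S$. Then

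$$S(x)=\mathbb E\exp\Big(-\sum_i h_i(x-y_i)^+\Big). \tag{5}$$

Consequently, if pools of total power at least $b$ have delays at most $D$, then

$$-S'\le S\ \text{ almost everywhere},\qquad \Lambda(x)\le S(x)/b\ \text{ for }x\ge D. \tag{6}$$

## 3 Game Model for Decision on Block Size

We identify a block size with its delay. In the game with *cap* $L=\rho\bar B/T$, each pool chooses $q_i\in[0,L]$. In the *uncapped* game it chooses $q_i\in[0,\infty)$. Nash equilibria may be mixed. Since every evolutionarily stable profile is a Nash equilibrium, statements about all equilibria also cover such profiles.

### 3.1 Analysis Scheme

We approximate one pool among many small miners by a *reduced model*. The pool has power $a$ and delay $Q$. The small miners have total power $b=1-a$ and no leads, and their delays have a power-weighted distribution $\nu$ of bounded support. The time $G$ they need to publish a block satisfies

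$$\Pr(G>t)=\exp\Big(-b\int(t-x)^+\,\nu(dx)\Big).$$

Let $X\sim\mathrm{Exp}(a)$ and $\xi=G-X$. By (3), the pool's lead evolves as

$$s\mapsto\min\{Q,(s+\xi)^+\}. \tag{7}$$

This is the waiting-time recursion of an M/G/1 queue, truncated at $Q$. Let $s,s'$ be stationary for (7), with $s,s',X,G$ independent, and put

$$Z=Q-s-s'+X,\qquad w(Q,\nu)=\Pr(Z<G).$$

Define $S(x;Q,\nu)$ and $\Lambda(x;Q,\nu)$ from $\Gamma=\min(Z,G)$. They satisfy (6) with $D=\max\operatorname{supp}\nu$.

**Lemma 1.** *Let all delays lie in $[0,L]$. The constants in $O(\cdot)$ below depend only on $L$.*

1. *For every pool $j$, $w_j(q)/h_j=\Lambda^j(q_j)+O(h_j)$, where $\Lambda^j$ is the function $\Lambda$ of the profile $(0,q_{-j})$.*
2. *Let $h_1=a$ and $h_j\le\varepsilon$ for $j\ge2$, and put $\nu_q=b^{-1}\sum_{j\ge2}h_j\delta_{q_j}$. Then $w_1(q)=w(q_1,\nu_q)+O(\varepsilon)$ and $\Lambda(x)=\Lambda(x;q_1,\nu_q)+O(\varepsilon)$.*
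3. *The reduced functions $w$, $S$ and $\Lambda$ are jointly continuous, with the weak topology on $\nu$.*

When $\nu=\delta_d$, we have $G=d+\mathrm{Exp}(b)$, and the reduced model can be solved. Put

$$\mu=-\mathbb E\xi=\frac1a-\frac1b-d,\qquad \bar G(x)=\Pr(G>x).$$

Thus $\mu>0$ means that the small miners build a chain faster than the pool does alone. Let $W$ be the locally bounded solution of $W=1+a\bar G*W$ on $[0,\infty)$, with $W=0$ on $(-\infty,0)$. This is the classical scale function of the queue [1,10]. The measure $dW$ has a unit atom at $0$. Define

$$V(Q)=\mathbb E\,W(Q+X)=W(Q)+\int_Q^\infty e^{-a(x-Q)}W'(x)\,dx,$$

$$H(Q)=\int_{[0,Q]}W(Q-x)\,dW(x)+V(Q)-W(Q),$$

$$H_1(Q)=\int_{[0,Q]}W'(Q-x)\,dW(x)+a\big(V(Q)-W(Q)\big),\qquad \eta=H_1/H.$$

**Lemma 2.** *Let $a,b>0$ and $\nu=\delta_d$.*

1. *$1-w=H/V^2$.*
2. *$0<\eta\le a$, $\ \Lambda(d)=(1-w)/b$, and $S(d)=(b+\eta)\Lambda(d)$.*
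3. *Let $\theta\in(-a,b)$ solve $\int_0^\infty ae^{\theta x}\bar G(x)\,dx=1$. Then $\theta$ is continuous in $d$, has the sign of $\mu$, and $a\le e^{\theta x}W'(x)\le b-\theta$ for $x\ge0$.*
4. *If $\mu>0$ and $p=a\,\mathbb EG$, then $(1-p)W$ is the distribution function of a variable $M\ge0$, and $p\le e^{\theta x}\Pr(M>x)\le1-\theta/b$ for $x\ge0$.*

The two lemmas are proved in Appendices B and C.

We will also use the function

$$\varphi(u)=1-\frac{1-(1+u)e^{-u}}{(1-e^{-u})^2},\qquad -\varphi'(u)=\frac{u\sinh u-2(\cosh u-1)}{2(\cosh u-1)^2}.$$

In the last fraction, the coefficient of $u^{2k}/(2k)!$ for $k\ge1$ is $2k-2$ in the numerator and $4^k-4$ in the denominator. Hence

$$\varphi(0^+)=\tfrac12,\qquad 0<-\varphi'\le\tfrac16. \tag{8}$$

### 3.2 The Case of Two Mining Pools

**Theorem 2.** *Let $n=2$ and $h_1>h_2$. Put $\zeta=\ln(h_1/h_2)$ and $u=(h_1-h_2)(q_1+q_2)+2\zeta$. Then*

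$$w_2=\varphi(u)+\frac{\sinh\zeta-\zeta}{\cosh u-1}. \tag{9}$$

*For every $r\ge0$ and every cap $L$, the choice $q_1=L$ is strictly dominant for pool 1.*

*Proof.* By (2), $A_1(k)-A_2(k)+q_1=s_2(k)-s_1(k)+q_1$ follows (7) with $Q=q_1+q_2$ and $\xi=X_{1k}-X_{2k}$. So (4) gives $w_2=w(Q,\delta_0)$ with $a=h_2$ and $b=h_1$. Here $\theta=b-a$ and $W(x)=(b-ae^{-\theta x})/\theta$. Integration gives

$$V=\frac b\theta(1-e^{-u}),\qquad H=\frac{b^2}{\theta^2}\Big[1-e^{-u}(1+\theta Q+2\sinh\zeta)\Big],$$

and (9) follows from Lemma 2. Both terms of (9) decrease in $u$, so $w_1$ and $U_1$ strictly increase in $q_1$. ∎

**Remark 1.** The one-shot model has stable states in which neither pool follows the default size [2, Theorems 2 and 3]. For unequal pools, these states disappear under the longest-chain rule.

### 3.3 Large Pools among Small Miners

Suppose that small miners of total power $b$ compete only with each other. Their first-order condition gives the common delay

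$$d_0=(1/b-r)^+,$$

so they add one block per $1/b+d_0$ units of time. A pool of power $a$ that builds on its own blocks needs time $1/a$ per block, whatever their size. We first show that blocks stay bounded when the small miners are faster than every pool.

**Theorem 3.** *Let $r\ge0$ and $a,b\in(0,1]$ satisfy $1/a>1/b+d_0$. There are a constant $K$ and, for each $L\ge K$, a number $\varepsilon(L)>0$ with the following properties. Suppose that every pool has power at most $a$, and that the pools of power at most $\varepsilon$ have total power at least $b$.*

1. *If $\varepsilon\le\varepsilon(L)$, then in the game with cap $L$, finitely many rounds of deleting strictly dominated strategies remove all delays above $K$.*
2. *If $\varepsilon\le\varepsilon(K)$, then the uncapped game has a Nash equilibrium supported in $[0,K]^n$.*

The proof is in Appendix D. For $b=1-a$, the hypothesis is equivalent to $a<h^*(r)$.

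The converse does not follow from the same comparison of speeds. Competition from the pool makes the small miners choose delays below $d_0$, which speeds them up and could preserve an equilibrium beyond $h^*(r)$. The main theorem shows that this does not happen.

**Theorem 4.** *Fix $r\ge0$ and $a\in(0,1)$. Let $h_1=a$, and let every other pool have power at most $\varepsilon$.*

1. *If $a<h^*(r)$, there is $K$ such that, for all small enough $\varepsilon$, the uncapped game has a Nash equilibrium supported in $[0,K]^n$.*
2. *If $a\ge h^*(r)$, then for every $K$ and all small enough $\varepsilon$, the uncapped game has no Nash equilibrium supported in $[0,K]^n$.*
3. *If $a>h^*(r)$, then for every $\delta>0$ there is $L_0$ with the following property. For each $L\ge L_0$ and all $\varepsilon$ small enough in terms of $L$, every Nash equilibrium of the game with cap $L$ satisfies*
$$q_1\ge L-\delta\ \text{ almost surely},\qquad \mathbb E\,w_1\ge1-\delta.$$

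*Proof.* Part 1 follows from Theorem 3. For the other parts, put

$$\Delta=\frac2b-r-\frac1a.$$

If $h^*(r)\le a<1/2$, then $\Delta\ge0$. If $h^*(r)<a\le1/2$, then $\Delta>0$. The key estimate is the following fact, proved in Appendix E.

**Fact 1.** *Let $\Delta\ge0$, $\nu=\delta_d$ and $\mu>0$. If $Q$ maximizes $(r+Q)w(Q,\nu)$ over $[0,\infty)$, then*

$$\frac1b-\frac1{b+\eta(Q)}<\mu.$$

*Step 1: passage to the reduced model.* Call a pair $(\sigma,\nu)$ of distributions on $[0,L]$ a *reduced equilibrium* if every point of $\operatorname{supp}\sigma$ maximizes $(r+Q)w(Q,\nu)$ on $[0,L]$, and every point of $\operatorname{supp}\nu$ maximizes

$$F(x)=(r+x)\int\Lambda(x;Q,\nu)\,\sigma(dQ)$$

on $[0,L]$.

Fix $L$ and take Nash equilibria of games with $\varepsilon\to0$. Along a subsequence, pool 1's strategy converges to some $\sigma$, and $\mathbb E\nu_q$ converges to some $\nu$. The integral of a bounded function against $\nu_q$ has variance $O(\varepsilon)$, so $\nu_q\to\nu$ in probability. Changing one small pool's delay moves $\nu_q$ by $O(\varepsilon)$ in total variation.

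By Lemma 1, pool 1's expected share as a function of its own delay converges uniformly to $w(\cdot,\nu)$. The expected payoffs of the small pools, divided by their powers, converge uniformly to $F$. Hence limits of best responses are best responses. Every support point of a weak limit is a limit of support points, so $(\sigma,\nu)$ is a reduced equilibrium.

*Step 2: the share of very large blocks.* By (7), $s$ is stochastically dominated by the supremum of the random walk with steps $\xi$. Likewise, $Q-s$ is dominated by the supremum of the walk with steps $-\xi$. Moreover,

$$w=\Pr(s+s'+\xi>Q),\qquad 1-w=\Pr\big((Q-s)+(Q-s')-\xi\ge Q\big).$$

Let $G_0$ be a shifted exponential variable. Chernoff's bound gives constants $C,\beta>0$, depending only on $a$ and $G_0$, such that

$$w\le Ce^{-\beta Q}\quad\text{if }G\le_{\rm st}G_0\text{ and }\mathbb EG_0<1/a, \tag{10}$$

$$1-w\le Ce^{-\beta Q}\quad\text{if }G\ge_{\rm st}G_0\text{ and }\mathbb EG_0>1/a. \tag{11}$$

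In case (11), the pool's payoff is unbounded in $Q$. Under a cap $L$, its best responses satisfy $(r+Q)w\ge(r+L)(1-Ce^{-\beta L})$, and therefore

$$L-Q\to0\quad\text{and}\quad w\to1\qquad(L\to\infty). \tag{12}$$

If $a>1/2$, this applies uniformly to all $\nu$, with $G_0=\mathrm{Exp}(b)$.

Now let $\nu=\delta_d$ and $\mu=0$. Then $a\bar G$ is a probability density, and the elementary renewal theorem gives $W(x)\sim C_0x$ for some $C_0>0$. So $V\sim C_0Q$ and $H\sim C_0^2Q^2/2$. Thus $w\to1/2$, and the pool's payoff is again unbounded.

*Step 3: the small miners' choice.* Let $a\le1/2$ and $L>2$, and let $(\sigma,\nu)$ be a reduced equilibrium. Put $d=\max\operatorname{supp}\nu$, and write $\bar S,\bar\Lambda$ for the $\sigma$-averages of $S,\Lambda$. Then $F'=\bar\Lambda-(r+x)\bar S$.

If $d>0$, then $F'(d)\ge0$, and (6) gives $r+d\le1/b\le2$. Again by (6), $F''\le(r+x-2)\bar S<0$ almost everywhere on $(0,d)$. So $F$ has only one maximizer in $[0,d]$. Hence $\nu=\delta_d$ with $d\le2$, which also holds when $d=0$.

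Since $d<L$, we have $F'(d)\le0$. By Lemma 2(2), some $Q\in\operatorname{supp}\sigma$ satisfies $(r+d)(b+\eta(Q))\ge1$. Equivalently,

$$\mu+\Delta\le\frac1b-\frac1{b+\eta(Q)}. \tag{13}$$

*Step 4: proof of part 2.* Suppose that equilibria supported in $[0,K]^n$ exist along a sequence $\varepsilon\to0$. Step 1 yields a single pair $(\sigma,\nu)$ that is a reduced equilibrium for every cap $L\ge K$. In particular, $(r+Q)w(Q,\nu)$ is bounded on $[0,\infty)$ and is maximized at every point of $\operatorname{supp}\sigma$.

Steps 2 and 3 give in turn $a\le1/2$, $\nu=\delta_d$ and $\mu>0$. The last inequality forces $a<1/2$, so $\Delta\ge0$. Now (13) contradicts Fact 1.

*Step 5: proof of part 3.* By Step 1, it suffices to prove (12) uniformly over reduced equilibria and over the pool's best responses. For $a>1/2$ this was done in Step 2. So let $a\le1/2$, in which case $\Delta>0$. By (11), it is enough to show that $\mu$ is bounded above by a negative constant for all large $L$.

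Suppose not. Then there are reduced equilibria with $L_m\to\infty$ and $d_m\to d$, where the drift $\mu$ belonging to $d$ is nonnegative. Choose $Q_m$ satisfying (13).

If $\mu>0$, then (10) holds uniformly for large $m$, while the payoff at $Q=1$ is bounded away from zero. So $(Q_m)$ is bounded. Any limit point maximizes $(r+Q)w(Q,\delta_d)$ on $[0,\infty)$. It also satisfies (13), because $b+\eta=S(d)/\Lambda(d)$ is continuous. This contradicts Fact 1.

If $\mu=0$, then Step 2 and continuity show that the optimal payoffs tend to infinity, so $Q_m\to\infty$. Also $\theta_m\to0$. For any fixed $J$ and large $m$, Lemma 2(3) gives

$$H_1(Q_m)\le C(1+Q_m)e^{-\theta_mQ_m},$$

$$H(Q_m)\ge\int_0^{Q_m}(W'*W')\ge a^2\int_0^{Q_m}xe^{-\theta_mx}\,dx\ge a^2J(Q_m-J)e^{-\theta_mQ_m-|\theta_m|J}.$$

Thus $\limsup_m\eta(Q_m)\le C/(a^2J)$ for every $J$, so $\eta(Q_m)\to0$. Then (13) gives $\Delta\le0$, a contradiction. ∎

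**Corollary 1.** *For one pool among sufficiently small miners, bounded equilibria in the sense of Theorem 4(1) exist at every subsidy level $R\ge0$ if and only if the pool has less than one third of the computing power.*

## 4 Numerical Illustrations and Conclusions

### 4.1 Numerical Illustrations

We ran no simulations, but published ones give an independent check of the share formula. For two miners with equal delays, Sakurai and Shudo [15, Table 2] report the relative error of their approximation of $w_2-h_2$ against simulations of $10^{10}$ rounds. Table 1 recomputes this error with (9) in place of the simulations.

**Table 1.** Error of the approximation in [15].

| $h_2$ | $q_1=q_2$ | $w_2$ from (9) | Error against (9) | Error against simulation [15] |
|---|---|---|---|---|
| 0.3 | 0.3 | 0.2545 | 0.0081 | 0.0079 |
| 0.3 | 0.5 | 0.2286 | 0.0204 | 0.0203 |
| 0.1 | 0.3 | 0.0650 | 0.0032 | 0.0032 |
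| 0.1 | 0.5 | 0.0488 | 0.0074 | 0.0074 |

Table 2 evaluates (1) with the parameters of [2], namely $\alpha=10^{-6}$ BTC per byte, $\rho=2.9\times10^{-4}$ seconds per byte and $T=600$ seconds. These values are for comparison with [2] and are not a calibration of the present network.

**Table 2.** The threshold under successive halvings.

| $R$ (BTC) | 6.25 | 3.125 | 1.5625 | 0.78125 | 0 |
|---|---|---|---|---|---|
| $r$ | 3.02 | 1.51 | 0.76 | 0.38 | 0 |
| $h^*(r)$ | 0.500 | 0.458 | 0.393 | 0.362 | 0.333 |

### 4.2 Conclusion

We have studied the choice of block size when pools may build on their own unpropagated blocks. The main-chain shares are given exactly by a one-shot race corrected by two independent leads. For one pool among small miners, orphaning risk supports equilibria whose block sizes stay bounded as those miners shrink if and only if the pool's power is below $h^*(r)$. Above $h^*(r)$, a large size limit lets the pool take almost the whole chain.

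The order of limits matters in Theorem 4(3), where the miners must be small in terms of the cap. For a fixed set of three or more pools and a cap tending to infinity, we have not determined the equilibria. A sharp condition for several large pools and the effect of difficulty adjustment also remain open.

## Appendix

### A. Proof of Theorem 1

Let all delays be at most $L$. Call pool $j$ *competitive* at height $k$ if $X_{jk}\le\min_iX_{ik}+2L$. By memorylessness, this has probability at most $(1+2L)h_j$. Whatever the current leads are, a pool that is not competitive does not attain the minimum in (3), and its new lead is zero.

Call a height *isolated* if only one pool is competitive there. This has probability at least $e^{-2L}$. After an isolated height, the competitive pool $i$ has lead $q_i$ and all others have lead zero, regardless of the past.

Hence (3) converges in total variation to a unique stationary law. A stationary sample is obtained by taking clocks at all negative heights and running (3) from the last isolated one. This sample is continuous in $q\in[0,L]^n$.

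For a word $\gamma\in N^m$, define

$$C(\gamma)=\sum_{k=1}^mX_{\gamma_kk}+\sum_iq_i\cdot\#\{\text{maximal runs of }i\text{ in }\gamma\}.$$

Induction on (2) gives

$$\tau_m=\min_\gamma C(\gamma),\qquad A_i(m)=\min_\gamma\big(C(\gamma)-q_i\mathbf 1\{\gamma_m=i\}\big).$$

Consider the first public chain of height $m$. By the first-seen rule, the clock of each of its blocks started when its miner learned of the parent. This happened immediately if the parent has the same owner, and after the parent's delay otherwise. So the word of owners has cost $\tau_m$, and it is the almost surely unique minimizer $\gamma^*$.

We now split a word at position $k$, as in forward–backward dynamic programming:

$$\min_{\gamma:\gamma_k=i}C(\gamma)=A_i(k-1)+X_{ik}+q_i+A_i'(m-k).$$

Here the primed process is (2) driven by the clocks at heights $m,m-1,\dots,k+1$, in that order. Subtracting $\tau_{k-1}+\tau'_{m-k}$ shows that $\gamma_k^*$ minimizes

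$$q_i-s_i(k-1)-s_i'(m-k)+X_{ik}.$$

The three random vectors here are independent. Letting $k$ and $m-k$ grow and averaging over $k$ proves the first equality in (4). Continuity follows because ties have probability zero.

Finally, given $y$, pool $i$ attains the minimum with probability $\int_{y_i}^\infty h_i\Pr(\Gamma>x\mid y)\,dx$. This gives the second equality. ∎

### B. Proof of Lemma 1

Construct $s$ from the negative heights as in Appendix A, and $s'$ symmetrically from the positive heights. Use height $0$ for the $X_i$. Only the *window* between the nearest isolated heights on the two sides of $0$, endpoints included, matters.

Whether a height lies in the window depends only on the heights strictly between it and $0$, and the distance to each end has mean at most $e^{2L}$. A union bound therefore gives two estimates.

- Pool $j$ is competitive somewhere in the window with probability $O(h_j)$.
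- Pool $j$ is competitive at two adjacent heights of the window with probability $O(h_j^2)$.

In every model considered here, $|\Gamma-\min_iX_i|\le L$, and a pool that is not competitive at height $0$ does not attain $\Gamma$.

(1) Use the same clocks for $q$ and $(0,q_{-j})$. If $j$ is never competitive in the window, the two values of $\Gamma$ coincide and $y_j=q_j$. Otherwise the two integrands differ by at most $4L$. Now apply (4).

(2) The reduced model is obtained by resetting the leads of pools $j\ge2$ to zero after each height, with $G=\min_{j\ge2}(q_j+X_j)$. A positive lead requires a pool to be competitive, and it has an effect only if that pool is competitive again at the next height. So pool 1's leads, the winner at height $0$ and $\Gamma$ are unchanged outside an event of probability $O(\sum_{j\ge2}h_j^2)=O(\varepsilon)$.

(3) Generate $G$ from $Y\sim\mathrm{Exp}(b)$ by solving $\int(G-x)^+\nu(dx)=Y$. Then $G$ is continuous in $\nu$, and $Y\le G\le Y+L$. The chain (7) returns to $0$ whenever $X>Y+2L$, so its stationary sample is continuous in $(Q,\nu)$. Since the relevant ties have probability zero, dominated convergence finishes the proof. ∎

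### C. Proof of Lemma 2

Since $\int ae^{-ax}\bar G(x)\,dx<1$, the function $e^{-ax}W(x)$ is integrable. Differentiating the equation for $W$ gives

$$W'(x)=a\big(W(x)-\mathbb EW(x-G)\big).$$

In particular, $W'(0)=a$ and $W'\le aW$. Multiplying by $e^{-ax}$ and integrating from $x$ to $\infty$ gives $W(x)=\mathbb EW(x-\xi)$ for $x\ge0$.

Let $s$ have the distribution function $\Phi$ equal to $W/V(Q)$ below $Q$ and to $1$ from $Q$ on. Fix $x\in[0,Q]$. Given $x-\xi\ge Q$, the excess $x-\xi-Q$ is $\mathrm{Exp}(a)$, so $W(x-\xi)$ has conditional mean $V(Q)$. Therefore

$$\Pr(s+\xi\le x)=\mathbb E\,\Phi(x-\xi)=\frac{\mathbb EW(x-\xi)}{V(Q)}=\frac{W(x)}{V(Q)}.$$

Thus $\Phi$ is the stationary law of (7). It follows that $1-w=\mathbb EW(Q-s)/V=H/V^2$, which is (1).

The density of $s+\xi$ is continuous. It equals $ae^{ax}/V$ for $x\le0$ and $W'(x)/V$ on $[0,Q]$. So the density of $Z-G$ at $0$ is

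$$\mathbb EW'(Q-s)/V=H_1/V^2=(1-w)\eta.$$

Since $G=d+\mathrm{Exp}(b)$, this density also equals $b\Pr(d<Z\le G)$. Hence

$$S(d)=\Pr(Z>d)=(1-w)(1+\eta/b),\qquad \Lambda(d)=\int_0^\infty e^{-bx}\Pr(Z>d+x)\,dx=\frac{1-w}b.$$

Together with $0<W'\le aW$, this proves (2).

Parts (3) and (4) are Lundberg-type bounds [19], and we include the short renewal argument (cf. [4]). The integral defining $\theta$ is continuous and strictly increasing in $\theta$. It is below $1$ at $-a$, equals $1-a\mu$ at $0$, and diverges at $b$. This gives the assertions about $\theta$.

The probability density $\kappa(x)=ae^{\theta x}\bar G(x)$ is log-concave. Let $\bar\kappa$ be its tail and $\mathcal U=\sum_{m\ge0}\kappa^{*m}$, so that $\bar\kappa*\mathcal U=1$. The hazard rate $\kappa/\bar\kappa$ is nondecreasing from $a$ to $b-\theta$. From $W'=a\bar G+a\bar G*W'$ we get $e^{\theta x}W'=\kappa*\mathcal U$, and (3) follows.

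If $\mu>0$, then $p<1$ and $W(\infty)=1/(1-p)$. The equation for $W$ gives $e^{\theta x}\Pr(M>x)=g*\mathcal U$, where $g(x)=e^{\theta x}\int_x^\infty a\bar G$. For $Y$ with density $\kappa$,

$$g(x)/\bar\kappa(x)=\mathbb E\big[e^{-\theta(Y-x)}\mid Y>x\big].$$

As the hazard rate of $Y$ is nondecreasing, this ratio is nondecreasing from $p$ to $1-\theta/b$. This proves (4). ∎

### D. Proof of Theorem 3

Call a pool *small* if its power is at most $\varepsilon$. Choose $D>d_0$ and $0<b'<b$ with $D+1/b'<1/a$, and require $2\varepsilon\le b-b'$.

*Very long delays are unprofitable.* Fix a pool $i$. Suppose that all small pools other than $i$ have delays at most $D$, while the remaining delays are arbitrary.

For any pool $l$, bound the minimum in (3) using the small pools other than $i$ and $l$. This shows that $s_l$ is dominated by the supremum of a random walk with steps $D+\mathrm{Exp}(b')-\mathrm{Exp}(h_l)$. The moment generating function of a step at $\beta$ is

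$$m(h_l)=e^{\beta D}\,\frac{b'}{b'-\beta}\cdot\frac{h_l}{h_l+\beta}\le m(a).$$

Fix $\beta>0$ with $m(a)<1$. Then $\mathbb Ee^{\beta s_l}\le1/(1-m(a))$ for every $l$. By (4),

$$w_i/h_i\le\mathbb E\big(D+\mathrm{Exp}(b')+s_i+s_i'-q_i\big)^+\le Ce^{-\beta q_i}.$$

At $q_i=1$, on the other hand, (5) and Jensen's inequality give

$$w_i/h_i\ge S(2)\ge\exp\Big(-2-2\sum_lh_l\,\mathbb Es_l\Big)\ge1/C.$$

Here $C$ depends only on $a,b',D$. So there is $K\ge\max(1,D)$ such that every $q_i>K$ is strictly worse than $q_i=1$.

*Small pools stay below $D$.* Fix a cap $L\ge K$ and put $\delta=(D-d_0)/4$. Suppose that the small pools are confined to $[0,D']$, where $D\le D'\le L$. Let $j$ be small and write $S^j=-(\Lambda^j)'$.

For $x\in[D'-\delta,D']$, (6) gives $\Lambda^j(x)\le S^j(x)(D'-x+1/b)$, and (5) gives $S^j(x)\ge e^{-2L}$. Hence

$$\frac d{dx}\big[(r+x)\Lambda^j(x)\big]\le S^j(x)\,(D'+d_0-2x)\le-2\delta e^{-2L}.$$

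By Lemma 1(1), replacing any $x\in[D'-\delta/2,D']$ by $D'-\delta$ raises $U_j/h_j$ by at least $\delta^2e^{-2L}-O(\varepsilon)$. Choose $\varepsilon(L)$ so that this is positive.

Starting from $D'=L$, finitely many rounds of deletion confine the small pools to $[0,D]$. One more round removes all delays above $K$. This proves (1).

For (2), recall that a game with compact metric strategy sets and continuous payoffs has a mixed Nash equilibrium [6]. Take one for the cap $K$. In it, the small pools use delays at most $D$, so no pool gains by a delay above $K$. It is therefore an equilibrium of the uncapped game. ∎

### E. Proof of Fact 1

Rescale time so that $b=1$ and $a=1/\lambda$, rescaling $r,d,Q$ accordingly. The hypotheses become

$$\mu=\lambda-1-d>0,\qquad 0\le r\le2-\lambda.$$

In particular, $1<\lambda\le2$ and $d<1$. Suppose that the fact fails at a maximizer $Q$, that is,

$$\mu\le(1-\mu)\,\eta(Q). \tag{14}$$

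We will show that a longer delay pays strictly more.

*Parameters.* Since $\eta\le1/\lambda$, (14) gives $\mu\le1/(1+\lambda)\le1/(2+\mu)$, so $\mu<0.42$. With $\theta\in(0,1)$ and $p=1-\mu/\lambda$ as in Lemma 2, define

$$\ell=\lambda\theta,\quad t=\theta d,\quad c=1-\theta=e^{-\zeta},\quad \omega=\ln(c/p),\quad z=2(\sinh\zeta-\zeta).$$

The equation for $\theta$ reads $1+\ell=e^{\zeta+t}$. It can be rearranged as

$$\mu\theta=\ell\theta+(e^t-1-t),\qquad e^\omega=1+\frac{e^t-1-t}{\theta+t}.$$

So $\zeta+t\le\ell\le\mu<0.42$. Also $t\le\theta\le\zeta$ and $\theta\le\mu/\lambda\le(1-d)/2$. From $t=\ell d/\lambda$ we get

$$t\le\ell\Big(1-\frac{1+\ell}\lambda\Big)\le\frac{\ell(1-\ell)}2\le\frac18. \tag{15}$$

Thus $e^t-1-t\le0.53t^2$, and $0\le\omega\le0.53\,td/(1+d)$. The function $2.12d/(1+d)+(1-d)/2$ increases on $[0,1]$, so

$$\omega\le0.27t,\qquad 4\omega+\theta t\le1.06t,\qquad z\le0.34\zeta^3. \tag{16}$$

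*Bounds on $H$ and $V$.* The following bounds hold for every $Q\ge0$. Write $v=\theta Q$ and $u=v+2\zeta$.

Let $M,M'$ be independent copies of the variable in Lemma 2(4). Let $\hat M=M'$ if $M'>0$, and $\hat M=-X$ otherwise. The definitions of $H$ and $V$ give

$$(1-p)^2H=1-\Psi,\qquad (1-p)V=1-\chi,$$

where $\Psi=\Pr(M+\hat M>Q)$ and $\chi=\Pr(M>Q+X)$. Hence $1-w=(1-\Psi)/(1-\chi)^2$.

Let $M_\pi$ be $\mathrm{Exp}(\theta)$ with probability $\pi$ and zero otherwise. By Lemma 2(4), $M_p\le_{\rm st}M\le_{\rm st}M_c$. Both $\Psi$ and $\chi$ are monotone in this order. For $M_\pi$ they equal, respectively,

$$\pi^2e^{-v}\Big[1+v+\Big(\frac1\pi-1\Big)\Big(1+\frac1{1+\ell}\Big)\Big]\qquad\text{and}\qquad\frac{\pi e^{-v}}{1+\ell}.$$

For $\pi=c$, the product inside the brackets is at most $(e^\zeta-1)(1+e^{-\zeta})=2\zeta+z$. For $\pi=p$, it is at least

$$(e^\zeta-1+\omega e^\zeta)(1+e^{-\zeta-t})=e^\zeta-1+\theta e^{-t}+\omega(e^\zeta+e^{-t})\ge2\zeta-\theta t+2\omega.$$

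Therefore

$$e^{-u-2\omega}(1+u+2\omega-\theta t)\le\Psi\le e^{-u}(1+u+z),\qquad e^{-u-t-\omega}\le\chi\le e^{-u-t}. \tag{17}$$

*An upper bound on the share.* Put $f(u)=u\varphi(u)$. We have

$$1-e^{-u-t-\omega}\le(1-e^{-u})\Big(1+\frac{t+\omega}{e^u-1}\Big).$$

Using (17) and $(1+x)^{-2}\ge1-2x$, we obtain

$$w\le\varphi(u)+2\big(1-\varphi(u)\big)\frac{t+\omega}{e^u-1}+\frac{ze^{-u}}{(1-e^{-u})^2}.$$

By (8), $2(1-\varphi(u))\le1+u/3\le(e^u-1)/u$. The last term is at most $z/u^2$, and $z/u\le0.17\ell^2$ because $u\ge2\zeta$. Hence

$$uw\le f(u)+1.27t+0.17\ell^2. \tag{18}$$

By (8), $f$ increases on $(0,3/2]$. Direct evaluation gives

$$f(1)<0.339,\qquad f(1.26)<0.379,\qquad 0.411<f(2)<0.412.$$

*A competing delay.* Let $Q'>0$ be the delay at which $u=2$. There, (16) and (17) give

$$\Psi\ge e^{-2}(3-4\omega-\theta t)\ge e^{-2}(3-1.06t),\qquad (1-\chi)^2\ge(1-e^{-2})^2+1.6e^{-2}t.$$

Since $1.06/1.6<1-\varphi(2)$, it follows that

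$$1-w(Q')\le\frac{1-3e^{-2}+1.06e^{-2}t}{(1-e^{-2})^2+1.6e^{-2}t}\le1-\varphi(2). \tag{19}$$

*Consequences of (14).* From now on, $u$ and $v$ refer to the maximizer $Q$. Integration by parts and Lemma 2(4) give $\mathbb E[e^{\theta M};M\le Q]\le1-p+cv$. Since $W'(x)\le ce^{-\theta x}$,

$$(1-p)H_1\le e^{-u}\Big[v+\frac{1-p}c\Big(1+\frac1{1+\ell}\Big)\Big]\le e^{-u}(u+z+2\omega).$$

The last step uses $(1-p)/c=e^\zeta-e^{-\omega}\le e^\zeta-1+\omega$.

Now $\eta=(1-p)^2H_1/(1-\Psi)$ and $1-p=\mu/\lambda$. So (14) and (17) imply

$$\lambda(e^u-1-u-z)\le(1-\mu)(u+z+2\omega),$$

and hence $\lambda(e^u-1-u)\le u-\mu u+3z+2\omega$.

If $u>1$, then $\mu u\ge\zeta+t\ge3z+2\omega$, so $(e^u-1-u)/u\le1/\lambda<1$. The left side increases in $u$, exceeds $0.718$ at $u=1$, and exceeds $1$ at $u=1.26$. With (15), this leaves two cases:

$$\text{(i) }u\le1;\qquad\text{(ii) }1<u<1.26\ \text{ and }\ t\le0.282\ell-0.718\ell^2.$$

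*The contradiction.* In both cases $Q<Q'$. We have $\theta(r+Q)=u+(\theta r-2\zeta)$ and $\theta r-2\zeta\le-\ell$. Therefore $u\ge\ell$ and

$$\frac{r+Q}{r+Q'}\le\frac{u-\ell}{2-\ell}.$$

The optimality of $Q$, together with (18) and (19), now requires

$$\Big(1-\frac\ell u\Big)\big(f(u)+1.27t+0.17\ell^2\big)-0.411\Big(1-\frac\ell2\Big)\ge0. \tag{20}$$

In case (i), by (15) and $\ell<0.42$, the left side of (20) is at most

$$(1-\ell)(0.339+0.635\ell-0.465\ell^2)-0.411+0.2055\ell\le-0.072+0.502\ell-0.9\ell^2.$$

In case (ii), it is at most

$$0.379\Big(1-\frac\ell{1.26}\Big)+1.27(0.282\ell-0.718\ell^2)+0.17\ell^2-0.411+0.2055\ell\le-0.032+0.263\ell-0.74\ell^2.$$

Both quadratics are negative everywhere, since $0.502^2<4(0.072)(0.9)$ and $0.263^2<4(0.032)(0.74)$. This contradicts (20). ∎
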